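# Deterministic Volume Estimation for Linear Inequalities with Few Variables per Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that for every fixed $k$ and $\epsilon>0$, the volume of a polytope in $R^n$ that is given by rational inequalities with at most $k$ variables each can be approximated within a factor $(1+\epsilon)^n$ in deterministic polynomial time. The number of inequalities and the shape of the polytope are unrestricted. The case of two variables per inequality gives the same guarantee for the number of linear extensions of a partial order on $n$ elements. The same algorithm approximates the volume of any polytope given by $m$ rational inequalities within a factor $(1+\epsilon)^m$. The degree of the polynomial depends on $k$ and $\epsilon$. The analysis rests on a local-to-global theorem: a random vector that nearly satisfies each inequality separately cannot have much more entropy than a uniformly random solution.

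## 1. Introduction

This paper is about the size of the solution sets of the following systems.

**Definition 1.1** Let $Ax\le b$ be a system of $m$ inequalities in $n$ variables, with nonzero rows $a_1,\dots,a_m$. The system is *$(k,r)$-sparse* if there are vectors $e_1,\dots,e_r\in R^n$ such that every row is a linear combination of at most $k$ of them. We write $P=\{x \mid Ax\le b\}$, and assume throughout that $P$ is bounded and has nonempty interior. In particular, $r\ge n$.

A system with at most $k$ variables per inequality is $(k,n)$-sparse. For $k=2$ it is called a *TVPI* system. Every system is $(1,m)$-sparse.

Cohen and Megiddo [11] gave fast strongly polynomial algorithms for finding a solution of a TVPI system. Their analysis uses a local-to-global property: a collection of bounds on the variables is consistent with the system as soon as every two of them are. We ask the corresponding quantitative question. Does local information also determine how many solutions there are, and can their volume be estimated without randomization?

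Earlier work on this problem is as follows. The order polytope of a partial order on $n$ elements is given by a TVPI system, and its volume is the number of linear extensions divided by $n!$ (Stanley [24]). Computing this number is #P-complete (Brightwell and Winkler [10]). Dyer, Frieze and Kannan [14] approximated the volume of any convex body within $1+\epsilon$ in randomized polynomial time. Deterministic algorithms are much weaker. For a body given by an oracle, polynomial time allows only a factor $n^{\Theta(n)}$ (Bárány and Füredi [2]), and the algorithms of Dadush and Vempala [13] and Dadush [12] reach $(1+\epsilon)^n$ in exponential time. For explicit polytopes, Barvinok and Rudelson [4] obtained a factor $\gamma^{m-n}$ in polynomial time, where $\gamma>1$ is an absolute constant. For linear extensions, the entropy bounds of Kahn and Kim [20] determine the count within a factor $e^n$. Gamarnik and Smedira [17] and Bencs and Regts [5] obtained $(1+\epsilon)$-approximations for particular TVPI polytopes, namely truncated independent set relaxations of graphs of bounded degree. We know of no earlier deterministic polynomial-time algorithm with guarantee $(1+\epsilon)^n$, even for order polytopes.

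Our main result is the following.

**Theorem 1.2** *For every fixed $k\ge1$ and $\epsilon>0$ there is a deterministic polynomial-time algorithm that, given a rational $(k,r)$-sparse system, computes a number $V$ with*
$$(1+\epsilon)^{-n}\operatorname{vol}P\ \le\ V\ \le\ (1+\epsilon)^{r}\operatorname{vol}P .$$
*The algorithm needs neither $r$ nor the vectors $e_1,\dots,e_r$.*

**Corollary 1.3** *For fixed $k$ and $\epsilon>0$, the following can be approximated in deterministic polynomial time:*

i. *the volume of a polytope in $R^n$ with at most $k$ variables per inequality, within a factor $(1+\epsilon)^n$;*

ii. *the number of linear extensions of a partial order on $n$ elements, within a factor $(1+\epsilon)^n$;*

iii. *the volume of any polytope given by $m$ inequalities, within a factor $(1+\epsilon)^m$.*

Thus $(\operatorname{vol}P)^{1/n}$ has a deterministic polynomial-time approximation scheme whenever the rows have bounded support or $m=O(n)$. We do not obtain a $(1+\epsilon)$-approximation of the volume itself.

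In Section 2 we collect some standard facts and define *almost feasible* random vectors. The definition looks at one inequality at a time, and serves as a relaxation of the uniform distribution on $P$.

In Section 3 we give the algorithm. It solves one convex program, whose unknowns are the coefficients of polynomials of bounded degree in Gaussian variables. For every polytope, its output lies, up to a small error, between $\log\operatorname{vol}P$ and the largest entropy of an almost feasible vector.

In Section 4 we show that these two quantities are close for sparse systems. This is the local-to-global theorem. Its proof has two main parts, which are given in Sections 5 and 6. Section 7 lists open questions.

## 2. Preliminaries

Logarithms are natural. We write $|x|$ for the Euclidean norm, $t_+=\max\{t,0\}$, $\|t\|_p=(E|t|^p)^{1/p}$, and $\operatorname{sd}$ for standard deviation. Differential entropy is denoted by $h$, and the entropy of a discrete variable by $H$. In dimension zero, volume is 1 and entropy is 0.

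### 2.1. Entropy and log-concave densities

We use the following known facts.

**(F1)** $h(X)-E\,U(X)\le\log\int e^{-U}$, with equality if the density of $X$ is proportional to $e^{-U}$. In particular, $h(X)\le\log\operatorname{vol}K$ if $X\in K$, and Gaussians have the largest entropy for a given covariance.

**(F2)** Let $\phi(t)$ be the largest entropy of an integer random variable $\omega$ with $E|\omega|\le t$. Then $\phi(t)\to0$ as $t\to0$.

**(F3)** Marginals of log-concave functions are log-concave (Prékopa [23]). In particular, $\log\operatorname{vol}\{x\mid Ax\le b\}$ is concave in $b$.

**(F4)** A nonnegative random variable with a log-concave density has standard deviation at most its mean (see [3]).

**(F5)** Call $Y$ *$\sigma$-concentrated* if its density is proportional to $\exp(-|y-c|^2/2\sigma^2-U(y))$, where $U$ is convex and may take the value $+\infty$. Then $\operatorname{sd}g(Y)\le\sigma$ for every 1-Lipschitz $g$, and $\|a\cdot(Y-EY)\|_p\le\sigma|a|\sqrt p$ for $p\ge2$ (Brascamp and Lieb [9]).

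### 2.2. Almost feasible random vectors

**Definition 2.1** Let $X$ be a random vector with finite entropy and finite second moments, and put $s_i=b_i-E(a_i\cdot X)$. We say that $X$ is *$\delta$-feasible* for $Ax\le b$ if for every $i$,
$$\operatorname{sd}(a_i\cdot X)\le s_i\qquad\text{and}\qquad E(a_i\cdot X-b_i)_+\le\delta s_i .$$
We denote by $h_\delta$ the supremum of $h(X)$ over all $\delta$-feasible $X$.

The definition is invariant under affine changes of coordinates and positive scalings of the inequalities. By (F4), the uniform distribution on $P$ is 0-feasible, so $h_\delta\ge\log\operatorname{vol}P$. For $\delta>0$, a $\delta$-feasible vector may violate many inequalities in every outcome.

The next proposition removes violations that have a short description.

**Proposition 2.2** *Let $X$ have finite entropy, let $\omega$ be a discrete random variable, and let $w(\omega)\in R^m$ be integrable. If $AX\le w(\omega)$ always, then*
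$$h(X)\le\log\operatorname{vol}\{x\mid Ax\le Ew\}+H(\omega).$$

*Proof:* We have $h(X)\le h(X\mid\omega)+H(\omega)$. By (F1), $h(X\mid\omega)\le E\log\operatorname{vol}\{x\mid Ax\le w(\omega)\}$. Now apply (F3) and Jensen's inequality. ∎

## 3. The basic algorithm

This section makes no sparsity assumption. We prove the following.

**Theorem 3.1** *For fixed $\epsilon,\delta\in(0,1)$ there is a deterministic polynomial-time algorithm that, given a rational system, computes $\Phi$ with*
$$\log\operatorname{vol}P-\epsilon n\ \le\ \Phi\ \le\ h_\delta+\epsilon n .$$

### 3.1. The framework

An ellipsoid inside $P$ with at least half the largest possible volume can be computed in polynomial time [22, 18]. We map it to the unit ball by a rational affine map. This shifts $\log\operatorname{vol}P$ and $h_\delta$ by the same known amount. After scaling the inequalities,
$$P=\{x\mid a_i\cdot x\le1\ \ (i=1,\dots,m)\},\qquad |a_i|\le1 .$$

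We may assume that $\epsilon$ is rational. Fix the following constants, in this order.

i. $\eta=\epsilon/4$, and an integer $\sigma\ge8/\epsilon$.

ii. An even perfect square $p$ such that $R=2\sigma\sqrt p$ satisfies
$$R2^{-p}\le\eta/8\qquad\text{and}\qquad (R+\eta)^p/(R+3\eta)^{p-1}\le2\eta\delta .$$
Every large $p$ will do, since the last quotient is at most $(R+3\eta)e^{-2\eta p/(R+3\eta)}$.

iii. A perfect square $N$ such that $\tau=\sigma/\sqrt N$ satisfies $\tau\sqrt p\le\eta/8$.

iv. $\theta=\eta/(12R)$, and the degree $d$ that Proposition 3.6 gives for $p$ and $\theta$.

Let $\xi_0,\dots,\xi_N$ be independent standard Gaussian vectors in $R^n$. They are formal variables, and the algorithm never samples them.

**Definition 3.2** A *trial* consists of a vector $c\in R^n$, numbers $\beta_1,\dots,\beta_m\le1-R$, and vectors $u_1,\dots,u_N\in R^n$, where the coordinates of $u_t$ are polynomials of degree at most $d$ in the entries of $\xi_0,\dots,\xi_{t-1}$. It defines
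$$X=c+\tau\sum_{t=0}^N\xi_t+\tau\sum_{t=1}^Nu_t .$$
Its *cost* is $J=\frac12\sum_tE|u_t|^2$. Its *excess* is the least $\lambda$ such that for all $i$,
$$E(a_i\cdot X)+\operatorname{sd}(a_i\cdot X)\le1+\lambda\qquad\text{and}\qquad\|a_i\cdot X-\beta_i\|_p\le R+\lambda .$$

The unknowns of a trial are $c$, the $\beta_i$, and the coefficients of the $u_t$ in the basis of monic Hermite polynomials. Cost and excess are convex functions of these unknowns. The idea of computing a Gaussian probability as the least cost of an adapted drift comes from the variational formula of Boué and Dupuis [8] and Borell [7].

**Algorithm 3.3** [Estimate the logarithm of the volume]

i. Transform $P$ as above.

ii. Minimize $J+\Lambda(\lambda-\eta/2)_+$ to within $\epsilon n/4$, over the trials whose unknowns are at most $\Lambda$ in absolute value. Here $\Lambda$ is a sufficiently large polynomial in $n$.

iii. For the trial found, return $\Phi=\frac n2\log(2\pi\sigma^2)-J$, corrected for the map of step i and evaluated to within $\epsilon n/4$.

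### 3.2. Correctness

We work in the transformed coordinates. We first show that a trial cannot be too cheap.

**Proposition 3.4** *A trial with cost $J$ and excess at most $\eta$ satisfies $\frac n2\log(2\pi\sigma^2)-J\le h_\delta+3\eta n$.*

*Proof:* The map $(\xi_0,\dots,\xi_N)\mapsto(\xi_0,\xi_1+u_1,\dots,\xi_N+u_N)$ is a triangular bijection with Jacobian 1, so it preserves entropy. Also $E(\xi_t\cdot u_t)=0$. Hence the relative entropy of the image with respect to the standard Gaussian is $J$. Relative entropy does not increase under a map, so that of $X$ with respect to the Gaussian with mean $c$ and covariance $(N+1)\tau^2I$ is at most $J$. Since $(N+1)\tau^2\ge\sigma^2$, this gives
$$h(X)\ge\tfrac n2\log(2\pi\sigma^2)-J .$$

Let $t=a_i\cdot X$ and $s=1+3\eta-Et$. The first condition on the excess gives $s\ge\operatorname{sd}(t)+2\eta$. If $t>1+3\eta$ then $t-\beta_i>R+3\eta$, so
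$$E(t-1-3\eta)_+\le\frac{E|t-\beta_i|^p}{(R+3\eta)^{p-1}}\le2\eta\delta\le\delta s .$$
Thus $X/(1+3\eta)$ is $\delta$-feasible, and $h(X)\le h_\delta+n\log(1+3\eta)$. ∎

To construct a cheap trial we need two propositions. The first compares volume with Gaussian measure.

**Proposition 3.5** *Every $x\in P$ has $|x|\le10n$, and there is a point $c\in P$ with*
$$\log\int_Pe^{-|x-c|^2/2\sigma^2}dx\ \ge\ \log\operatorname{vol}P-4n/\sigma .$$

*Proof:* Let $X$ be uniform on $P$. Pass for the moment to coordinates in which the largest inscribed ellipsoid is the unit ball $B$. By John's theorem (see [1]), $P\subseteq nB$, and there are unit vectors $v_j$ and weights $w_j>0$ such that $v_j\cdot x\le1$ on $P$, $\sum w_jv_j=0$, and $\sum w_jv_jv_j^T=I$. In particular $\sum w_j=n$. By (F4), the covariance $\Sigma_0$ of $X$ in these coordinates satisfies
$$\operatorname{tr}\Sigma_0^{1/2}\le\sum w_j\operatorname{sd}(v_j\cdot X)\le\sum w_j(1-v_j\cdot EX)=n .$$

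Write the ellipsoid of step i as $c_0+GB$, with $G$ positive definite. Then $v_j\cdot c_0+|Gv_j|\le1$. Summing with weights $w_j$ gives $\operatorname{tr}G\le n$. As $\det G\ge1/2$, the eigenvalues $g$ of $G$ satisfy $\sum(g-1-\log g)\le\log2$. All terms are nonnegative, so every $g$ exceeds $1/5$. Therefore, in the coordinates of the algorithm, $|x|\le10n$ on $P$, and the eigenvalues $s_1^2,\dots,s_n^2$ of the covariance of $X$ satisfy $\sum s_j\le5n$.

Let $Y=X+\sigma\xi$, with $\xi$ an independent standard Gaussian, and let $c(Y)=E(X\mid Y)\in P$. By (F1), applied to the conditional law of $X$,
$$E\log\int_Pe^{-|x-c(Y)|^2/2\sigma^2}dx\ \ge\ h(X\mid Y)-\frac{E|X-c(Y)|^2}{2\sigma^2}.$$
We have
$$h(X)-h(X\mid Y)=h(Y)-h(\sigma\xi)\le\tfrac12\sum\log(1+s_j^2/\sigma^2)\le\sum s_j/2\sigma .$$
Comparison with the best linear estimator gives
$$E|X-c(Y)|^2\le\sum \frac{s_j^2\sigma^2}{s_j^2+\sigma^2}\le\sum s_j\sigma/2 .$$
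The total loss is at most $15n/4\sigma$, so some value of $c(Y)$ has the required property. ∎

The second proposition replaces arbitrary functions by polynomials. Let $\Pi_j$ be the orthogonal projection onto the Hermite polynomials of total degree $j$, for the standard Gaussian measure in any finite dimension. Put $T_z=\sum_jz^j\Pi_j$. Weissler [27] proved that for $p\ge3$, the operator $T_z$ is a contraction of $L^p$ for all $z$ in the lens
$$\Omega=\Big\{z\in\mathbb C\ \Big|\ \big|z\pm i\tfrac{p-2}{2\sqrt{p-1}}\big|<\tfrac p{2\sqrt{p-1}}\Big\}.$$
Eskenazis and Ivanisvili [16] used this lens for dimension-free polynomial approximation, and the next proof is of the same kind.

**Proposition 3.6** *For $p\ge3$ and $\theta\in(0,1)$ there are $d$ and numbers $\mu_0,\dots,\mu_d\in[-1,1]$, with $\mu_0=1$ and $\mu_1\ge1-\theta$, such that $M=\sum_{j\le d}\mu_j\Pi_j$ has norm at most $1+\theta$ on $L^p$ in every dimension.*

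*Proof:* The lens is convex, is symmetric about the real axis, and meets that axis in $(-1,1)$. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. Its Taylor coefficients are real. Expand $T_{\psi(w)}=\sum_lw^lC_l$. Since $\psi(w)^j$ vanishes to order $j$ at 0, the operator $C_l$ is a real combination of $\Pi_0,\dots,\Pi_l$. Cauchy's estimate, applied to $T_{\psi(w)}f$ for polynomials $f$, shows that $C_l$ has norm at most 1 on $L^p$.

Let $\rho=1-\theta/2$ and $w_0=\psi^{-1}(\rho)\in(0,1)$. Choose $d\ge1$ with $w_0^{d+1}/(1-w_0)\le\theta/2$, and let $M=\sum_{l\le d}w_0^lC_l$. Then $\|M-T_\rho\|\le\theta/2$. This gives the bound on the norm. Applied to a Hermite polynomial of degree $j$, it also gives $|\mu_j-\rho^j|\le\theta/2$. Finally, $\mu_0=1$ because $T_z1=1$ for all $z$. ∎

Let $J_0=\frac n2\log(2\pi\sigma^2)-\log\operatorname{vol}P+\epsilon n/2$. As $P$ contains the unit ball, $J_0$ is at most a polynomial in $n$.

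**Proposition 3.7** *There is a trial with cost at most $J_0$ and excess at most $\eta/2$, whose unknowns are bounded by a polynomial in $n$.*

*Proof:* Take $c$ from Proposition 3.5. The event $c+\tau(\xi_0+\dots+\xi_{N-1})\in P$ has probability at least $e^{-J_0}$. Let $\nu$ be the law of $(\xi_0,\dots,\xi_{N-1})$ conditioned on this event. Its relative entropy with respect to the standard Gaussian is at most $J_0$.

We use Talagrand's inequality in its triangular form [25, 6]. There is a map $T$ that carries the standard Gaussian to $\nu$, whose $j$th coordinate depends only on the first $j$ coordinates of its argument, and for which $\frac12E|T(\xi)-\xi|^2$ is at most the relative entropy of $\nu$. Write block $t$ of $T(\xi)$ as $\xi_t+u'_{t+1}$, for $t=0,\dots,N-1$. Then $u'_t$ depends only on $\xi_0,\dots,\xi_{t-1}$, and $\frac12\sum E|u'_t|^2\le J_0$. With $W=\tau\sum_{t=0}^N\xi_t$ we get
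$$X':=c+W+\tau\sum_{t=1}^Nu'_t=X^*+\tau\xi_N ,$$
where $X^*$ is the Gaussian with mean $c$ and covariance $\sigma^2I$, conditioned on $P$.

Fix $i$, and let $t=a_i\cdot X^*$. Since $t\le1$, (F4) gives $Et+\operatorname{sd}(t)\le1$. By (F5), $\|t-Et\|_p\le R/2$. Put $\beta_i=\min\{Et,1-R\}$. If $\beta_i=Et$, then $\|t-\beta_i\|_p\le R/2$. Otherwise $t-\beta_i\le R$ and $\beta_i-t\le Et-t$, so $E|t-\beta_i|^p\le R^p+(R/2)^p$. In both cases $\|t-\beta_i\|_p\le R+\eta/8$. Since $\|\tau a_i\cdot\xi_N\|_p\le\tau\sqrt p\le\eta/8$, it follows that
$$E(a_i\cdot X')+\operatorname{sd}(a_i\cdot X')\le1+\eta/8,\qquad\|a_i\cdot X'-\beta_i\|_p\le R+\eta/4 .$$

Now let $u_t=Mu'_t$, coordinate by coordinate. This is a polynomial of degree at most $d$ in $\xi_0,\dots,\xi_{t-1}$. The operator $M$ preserves expectations and is a contraction of $L^2$, so the cost is at most $J_0$. The trial defines the vector
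$$X=MX'+(1-\mu_1)W .$$
We have $\|a_i\cdot W\|_p\le\sigma\sqrt{2p}\le R$. Hence
$$E(a_i\cdot X)+\operatorname{sd}(a_i\cdot X)\le1+\eta/8+\theta R\le1+\eta/2,$$
$$\|a_i\cdot X-\beta_i\|_p\le(1+\theta)(R+\eta/4)+\theta R\le R+\eta/2 .$$
Finally, $|c|\le10n$, $|\beta_i|\le10n+R$, and every Hermite coefficient is at most $\sqrt{2J_0}$ in absolute value. ∎

### 3.3. Complexity

*Proof of Theorem 3.1:* Take $\Lambda$ so large that the trial of Proposition 3.7 is allowed in step ii, and that $\Lambda\eta/2\ge J_0+n$. The trial found then has cost at most $J_0+\epsilon n/4$ and excess at most $\eta$. The bound on the cost gives $\Phi\ge\log\operatorname{vol}P-\epsilon n$. Proposition 3.4 gives $\Phi\le h_\delta+3\eta n+\epsilon n/4=h_\delta+\epsilon n$.

The numbers $N$, $p$ and $d$ are constants, so there are $m+n^{O(1)}$ unknowns. Every expectation in Definition 3.2 is that of an explicit polynomial of degree at most $pd$ in $(N+1)n$ independent Gaussians. It is computed exactly by expanding the polynomial. Step ii therefore minimizes, over a box, a convex function that can be evaluated to any accuracy in polynomial time. The ellipsoid method does this in polynomial time [18, Section 4.3]. ∎

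## 4. Entropy and volume for sparse systems

The following theorem holds for arbitrary real coefficients.

**Theorem 4.1** *For every $k$ and $\epsilon>0$ there is a $\delta>0$ such that every $(k,r)$-sparse system satisfies $h_\delta\le\log\operatorname{vol}P+\epsilon r$.*

Theorems 3.1 and 4.1 give $\log\operatorname{vol}P-\epsilon n\le\Phi\le\log\operatorname{vol}P+2\epsilon r$. After rescaling $\epsilon$, this is Theorem 1.2.

### 4.1. Overview

The terms of a sparse row may fluctuate far more than their sum. For example, $x_1-x_2$ may be confined to a tiny interval while $x_1$ and $x_2$ are not. The first proposition removes such cancellations, at the price of a few dimensions.

**Proposition 4.2** *For every $k$ there is an integer $C$ with the following property. Let $a_1,\dots,a_m$ be vectors of length at most 1, each a combination of at most $k$ of the vectors $e_1,\dots,e_r$, and let $0<\rho\le1/2$. Then there are a subspace $S$ with $\dim S\le\rho r$ and a family $\mathcal F$ of at most $\rho^{-C}r$ vectors in $S^\perp$, each of length at most $C$, such that the projection of every $a_i$ on $S^\perp$ is a combination of at most $C$ members of $\mathcal F$ with coefficients in $[-1,1]$.*

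We call $\mathcal F$ a *frame*. The second proposition says that the discarded dimensions cost little volume.

**Proposition 4.3** *For every $k$ there is a $C_1$ with the following property. If $P=\{x\mid a_i\cdot x\le1\}$ is given by a $(k,r)$-sparse system with all $|a_i|\le1$, then every subspace $L$ of dimension $s\ge1$ satisfies*
$$\log\operatorname{vol}_s(P\cap L)\ge-C_1s\log(4r/s).$$

The third proposition treats the case without cancellations.

**Proposition 4.4** *For every $k$, $\sigma\ge1$ and $\epsilon\in(0,1)$ there is a $\delta>0$ with the following property. Let $Q=\{y\mid a_i\cdot y\le1\}$ be bounded, where each $a_i$ is a combination of at most $k$ of the vectors $f_1,\dots,f_q$ with coefficients in $[-1,1]$. Let $Y$ have finite entropy and finite second moments, and suppose that*

i. *$\operatorname{sd}g(f_1\cdot Y,\dots,f_q\cdot Y)\le\sigma$ for every 1-Lipschitz $g$, and*

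ii. *$E(a_i\cdot Y-1)_+\le\delta$ for all $i$.*

*Then $h(Y)\le\log\operatorname{vol}Q+\epsilon q$.*

Propositions 4.2 and 4.3 are proved in Section 5, and Proposition 4.4 in Section 6.

### 4.2. Proof of the theorem

A $\delta$-feasible vector need not satisfy condition i above. The next proposition replaces it by a concentrated vector on a section.

**Proposition 4.5** *Let $X$ have mean zero, finite entropy and finite second moments, and let $E(a_i\cdot X-1)_+\le\delta$ for all $i$, where $\delta>0$. Let $S$ be a subspace, and write $X=X_1+X_2$ with $X_1\in S^\perp$ and $X_2\in S$. For every $\sigma>0$ there is a $\sigma$-concentrated vector $Y$ in $S^\perp$ such that $E(a_i\cdot Y-1)_+\le2\delta$ for all $i$, and*
$$h(Y)\ge\alpha:=h(X_1\mid X_2)-E|X_1|^2/2\sigma^2 .$$

*Proof:* For $w\in R^m$ with $w\ge0$, $y\in S^\perp$ and $z\in S$, let
$$U_w(y,z)=\frac{|y|^2}{2\sigma^2}+\sum_iw_i\,(a_i\cdot(y+z)-1)_+,\qquad G_w(z)=\log\int e^{-U_w(y,z)}dy .$$
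By (F3), $G_w$ is concave. Jensen's inequality and (F1) give
$$G_w(0)\ge E\,G_w(X_2)\ge h(X_1\mid X_2)-E\,U_w(X_1,X_2)\ge\alpha-\delta\sum w_i .$$
So $\Psi(w)=G_w(0)+2\delta\sum w_i$ is at least $\alpha+\delta\sum w_i$, and attains its minimum over $w\ge0$. Take a minimizer $w$, let $Y$ have density proportional to $e^{-U_w(y,0)}$, and put $v_i=E(a_i\cdot Y-1)_+$. Then $\partial\Psi/\partial w_i=2\delta-v_i$. This is nonnegative, and it is zero if $w_i>0$. Hence $v_i\le2\delta$, and
$$h(Y)=G_w(0)+E\,U_w(Y,0)\ge G_w(0)+\sum w_iv_i=\Psi(w)\ge\alpha .\qquad ∎$$

*Proof of Theorem 4.1:* We prove the bound with $5\epsilon$ in place of $\epsilon$, for $\epsilon\le1/2$. Let $X$ be $\delta$-feasible. Change coordinates so that $X$ has mean zero and identity covariance, and scale the inequalities so that $b_i=1$. The system remains $(k,r)$-sparse, and now
$$|a_i|\le1,\qquad E(a_i\cdot X-1)_+\le\delta .$$

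Choose $\rho\le1/2$, depending only on $k$ and $\epsilon$, such that
$$s\log(5/\epsilon)+C_1s\log(4r/s)\le\epsilon r\qquad\text{for } 0<s\le2\rho r. \tag{1}$$
Let $S_0$ and $\mathcal F$ be the subspace and frame of Proposition 4.2. The operator $\sum_{f\in\mathcal F}ff^T$ has trace at most $C^2\rho^{-C}r$. So at most $\rho r$ of its eigenvalues exceed $D^2:=C^2\rho^{-C-1}$. Let $S$ be spanned by $S_0$ and the corresponding eigenvectors. Then $s=\dim S\le2\rho r$, and the map $y\mapsto(f\cdot y)_{f\in\mathcal F}$ has norm at most $D$ on $S^\perp$.

Apply Proposition 4.5 with $\sigma^2=1/\epsilon$. Since $h(X_2)\le s\log\sqrt{2\pi e}\le s\log5$, we obtain $Y$ with
$$h(X)\le h(Y)+\epsilon n/2+s\log5 .$$

Let $Q=P\cap S^\perp$. On $S^\perp$, each $a_i$ acts as a combination of at most $C$ members of $\mathcal F$ with coefficients in $[-1,1]$. By (F5), $Y$ satisfies condition i of Proposition 4.4 with constant $D/\sqrt\epsilon$. Apply that proposition in $S^\perp$, with parameters $C$, $D/\sqrt\epsilon$ and $\epsilon\rho^C$. These depend only on $k$ and $\epsilon$. For small enough $\delta$ it gives
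$$h(Y)\le\log\operatorname{vol}Q+\epsilon r .$$

By convexity, $P$ contains $(1-\epsilon)Q+\epsilon(P\cap S)$, and the two summands lie in orthogonal subspaces. By Proposition 4.3,
$$\log\operatorname{vol}P\ge\log\operatorname{vol}Q-2\epsilon n-s\log(1/\epsilon)-C_1s\log(4r/s),$$
where the terms in $s$ are absent if $s=0$. Combining the last three inequalities with (1) and $n\le r$, we get $h(X)\le\log\operatorname{vol}P+5\epsilon r$. ∎

## 5. Constructing the frame

The construction divides out a random subset of the vectors $e_v$. A part of a row that can be isolated in many disjoint ways then becomes short. This resembles the sampling argument of Katz and Trevisan [21] for locally decodable codes.

### 5.1. Proof of Proposition 4.2

Fix representations $a_i=\sum_{v\in I_i}\alpha_{iv}e_v$ with $|I_i|\le k$. For $B\subseteq I_i$, write $a_i[B]=\sum_{v\in B}\alpha_{iv}e_v$. We use induction on $k$, the case $k=0$ being trivial. The induction step is the following proposition.

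**Proposition 5.1** *There are a subspace $S_1$ with $\dim S_1\le\rho r/2$ and a family $\mathcal F_1$ of at most $\rho^{-O(1)}r$ vectors of length at most 1 in $S_1^\perp$, with the following property. Let $\pi$ be the projection on $S_1^\perp$. Every nonempty $I_i$ has a nonempty subset $B_i$ such that $\pi a_i[B_i]$ is a combination of at most $k$ members of $\mathcal F_1$ with coefficients in $[-1,1]$. The exponent depends only on $k$.*

*Proof:* Let $t$ be a positive integer, chosen below. For every nonempty $B\subseteq\{1,\dots,r\}$ with $|B|\le k$, we build a set $N(B)$, initially empty, in $t$ rounds. A round is as follows.

i. The *candidates* are the rows $i$ with $B\subseteq I_i$ and $I_i\cap N(B)=\emptyset$.

ii. Among the vectors $a_i[B]$ of the candidates, select a basis of their span that has maximum volume. It has at most $k$ members. By Cramer's rule, $a_i[B]$ is a combination of them with coefficients in $[-1,1]$, for every candidate $i$.

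iii. Add to $N(B)$ the indices in $I_j\setminus B$, for all selected rows $j$.

The sets added in different rounds are disjoint, and each has at most $k^2$ elements.

We define *blocks* recursively. Every singleton is a block. If $B$ is a block, $|B|<k$ and $v\in N(B)$, then $B\cup\{v\}$ is a block. There are at most $k(k^2t)^kr$ blocks. Let $B_i$ be a maximal block contained in $I_i$. By maximality, $I_i\cap N(B_i)=\emptyset$. So row $i$ is a candidate in every round for $B_i$.

Mark each index independently with probability $\rho/4$. Call a block *good* if in one of its rounds all the added indices are marked, and *bad* otherwise. Since the added sets are disjoint, a block is bad with probability at most $\exp(-t(\rho/4)^{k^2})$. Let $S_1$ be spanned by the $e_v$ for which $v$ is marked or lies in a bad block. Its expected dimension is at most
$$\rho r/4+k^2(k^2t)^k\,r\exp(-t(\rho/4)^{k^2}).$$
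Take $t=\lceil\rho^{-C'}\rceil$ with $C'\ge6k^2$. Then $t(\rho/4)^{k^2}\ge\sqrt t$ and $\rho/4\ge1/t$. So if $C'$ is large enough in terms of $k$, the expected dimension is at most $\rho r/2$. Fix a marking that achieves this bound.

If $B_i$ is bad, then $\pi a_i[B_i]=0$. For each good block $B$, take a round in which all added indices are marked. Each row $j$ selected in that round satisfies $\pi a_j[B]=\pi a_j$, and this vector has length at most 1. Put these vectors in $\mathcal F_1$. By step ii, they represent $\pi a_i[B]$ as required whenever $B_i=B$. ∎

To complete the induction, consider the remainders
$$\pi a_i[I_i\setminus B_i]=\pi a_i-\pi a_i[B_i].$$
Each has length at most $k+1$ and is a combination of at most $k-1$ of the vectors $\pi e_v$. Divide them by $k+1$, and apply the induction hypothesis in $S_1^\perp$ with $\rho/2$ in place of $\rho$. This gives $S_2$ and $\mathcal F_2$. Let $S=S_1+S_2$. Let $\mathcal F$ consist of the projections of the members of $\mathcal F_1$ on $S^\perp$, together with the members of $\mathcal F_2$ multiplied by $k+1$. Since $(\rho/2)^{-1}\le\rho^{-2}$, all the required bounds hold with a larger $C$. ∎

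### 5.2. Proof of Proposition 4.3

Let $\ell(s)=s\log(4r/s)$ and $\ell(0)=0$. This function is increasing on $[0,r]$, and there it satisfies $\ell(s/2)\le\frac34\ell(s)$. We use induction on $s$.

Apply Proposition 4.2 with $\rho=s/2r$. The subspace $L_1=L\cap S^\perp$ has dimension $s_1\ge s/2$. The set $P\cap L_1$ contains $K/C$, where
$$K=\{x\in L_1\mid |f\cdot x|\le1\text{ for all }f\in\mathcal F\}.$$
In particular $K$ is bounded, so the map $x\mapsto(f\cdot x)_{f\in\mathcal F}$ is injective on $L_1$. It carries $K$ onto a central section of the cube $[-1,1]^{\mathcal F}$. By Vaaler's theorem [26], every such section of dimension $s_1$ has volume at least $2^{s_1}$.

The squares of the singular values of the map sum to at most $C^2|\mathcal F|$. By the inequality of arithmetic and geometric means, it multiplies volumes by at most
$$(C^2|\mathcal F|/s_1)^{s_1/2}\le(C^2\rho^{-C-1})^{s_1/2}.$$
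Therefore
$$\log\operatorname{vol}(P\cap L_1)-s\log2\ \ge\ -C_2\,\ell(s),$$
where $C_2$ depends only on $k$.

Let $L_2$ be the orthogonal complement of $L_1$ in $L$. Its dimension is at most $s/2$, and $P\cap L$ contains $\frac12(P\cap L_1)+\frac12(P\cap L_2)$. By induction,
$$\log\operatorname{vol}(P\cap L)\ge-C_2\,\ell(s)-\tfrac34C_1\,\ell(s).$$
So $C_1=4C_2$ suffices. ∎

## 6. Rare patterns

In this section we prove Proposition 4.4. The number of rows is not bounded in terms of $q$, so we cannot afford to list the violated ones. We show that all substantial violations are explained by $O(q)$ rare local events, and we list those instead. The use of sunflowers is in the spirit of the sparsification lemma of Impagliazzo, Paturi and Zane [19].

### 6.1. The number of minimal patterns

Let $Z_v=f_v\cdot(Y-EY)$ for $v=1,\dots,q$. By condition i, $EZ_v^2\le\sigma^2$. Let $\eta=\epsilon/12k^2$, and let $\hat Z_v$ be $Z_v$ rounded to the nearest multiple of $\eta$.

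For $R\ge1$, let $\zeta_v=\hat Z_v$ if $|\hat Z_v|>R$, and $\zeta_v=0$ otherwise. Then $E|\zeta_v|\le E\hat Z_v^2/R\le4\sigma^2/R$. By (F2) we can fix $R$, depending only on $\sigma$ and $\eta$, such that
$$E|\zeta_v|\le\eta\qquad\text{and}\qquad H(\zeta_v)\le\eta .$$
Let $\Gamma$ be the set of multiples of $\eta$ in $[-R,R]$, and let $g=|\Gamma|$. The thresholds $\delta_1\ge\dots\ge\delta_k>0$ in the next definition are chosen below.

**Definition 6.1** A *pattern* of size $j$, where $1\le j\le k$, is a set $U$ of $j$ pairs $(v,\gamma)$ with $\gamma\in\Gamma$ and with distinct indices $v$. Let $d_U=\max_{(v,\gamma)\in U}|Z_v-\gamma|$.

i. The pattern *occurs* if $\hat Z_v=\gamma$ for all $(v,\gamma)\in U$.

ii. It is *rare* if $\operatorname{Prob}\{d_U\le j\eta\}\le\delta_j$.

iii. It is *minimal* if it is rare and none of its nonempty proper subsets is rare.

A rare pattern of size $j$ occurs with probability at most $\delta_j$. There are at most $D_1q$ patterns of size 1, where $D_1=g$.

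**Proposition 6.2** *Let $2\le j\le k$ and $\delta_j\le\delta_{j-1}^2/2$. Then there are at most $D_jq$ minimal patterns of size $j$, where $D_j$ depends only on $k,\sigma,\eta,g$ and $\delta_{j-1}$.*

*Proof:* Suppose that $K\cup L_1,\dots,K\cup L_t$ are minimal patterns of size $j$, where $K,L_1,\dots,L_t$ are nonempty and pairwise disjoint. We bound $t$. Let $\chi$ be the indicator of the event $d_K\le j\eta$, and let
$$F=\sum_{l=1}^tF_l,\qquad F_l=\min\{1,(j-d_{L_l}/\eta)_+\}.$$
Thus $F_l=1$ if $d_{L_l}\le(j-1)\eta$, and $F_l=0$ if $d_{L_l}\ge j\eta$. By minimality, neither $K$ nor any $L_l$ is rare. So $E\chi\ge\delta_{j-1}$ and $EF\ge t\delta_{j-1}$.

Each index $v$ appears in at most $g$ of the sets $L_l$. By the Cauchy–Schwarz inequality, $F$ is a $(\sqrt{gt}/\eta)$-Lipschitz function of $Z$. Condition i gives
$$E(\chi F)\ge E\chi\cdot EF-\operatorname{sd}F\ge t\delta_{j-1}^2-\sigma\sqrt{gt}/\eta .$$
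On the other hand, $\chi F_l>0$ implies $d_{K\cup L_l}\le j\eta$. Since $K\cup L_l$ is rare,
$$E(\chi F)\le t\delta_j\le t\delta_{j-1}^2/2 .$$
It follows that $t\le t_0:=\lceil4\sigma^2g/(\eta^2\delta_{j-1}^4)\rceil$.

By the sunflower lemma of Erdős and Rado [15], among more than $(j-1)!\,t_0^{j-1}$ sets of size $j-1$ there are $t_0+1$ whose pairwise intersections all coincide. Apply this to the minimal patterns of size $j$ that contain a given pair $(v,\gamma)$, with that pair deleted. By the bound on $t$, there are at most $(j-1)!\,t_0^{j-1}$ of them. So $D_j=g(j-1)!\,t_0^{j-1}$ suffices. ∎

The number $D_j$ does not depend on $\delta_j$. We can therefore choose the thresholds in succession so that
$$\delta_1\le\frac{\eta}{R(g+1)^k},\qquad\delta_j\le\delta_{j-1}^2/2\ \ (j\ge2),\qquad D_j\,\phi(\delta_j)\le\eta/k\ \ (j\ge1).$$
Finally, let $\delta=\eta\delta_k$. All these constants depend only on $k$, $\sigma$ and $\epsilon$.

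### 6.2. Describing the violations

Let $\omega$ consist of $\zeta_1,\dots,\zeta_q$ and the set of minimal patterns that occur. By subadditivity of entropy,
$$H(\omega)\le\eta q+\sum_{j=1}^kD_j\,q\,\phi(\delta_j)\le2\eta q .$$

Fix a row $a_i=\sum_{v\in I}\alpha_vf_v$, where $|I|\le k$ and $|\alpha_v|\le1$. Put
$$t_i=a_i\cdot(Y-EY)=\sum_{v\in I}\alpha_vZ_v,\qquad b_i=1-a_i\cdot EY .$$
Then $E(t_i-b_i)_+\le\delta$. By Jensen's inequality, $b_i\ge-\delta\ge-1$.

Call the row *exposed* if $\zeta_v\ne0$ for some $v\in I$, or if a minimal pattern with all its indices in $I$ occurs. This event is determined by $\omega$. There are at most $(g+1)^k$ patterns on $I$, so the event has probability at most
$$k\eta/R+(g+1)^k\delta_1\le(k+1)\eta/R .$$

**Proposition 6.3** *In every outcome, $t_i\le w_i(\omega)$, where*
$$w_i(\omega)=b_i+3k^2\eta+3kR\cdot\mathbf 1\{\text{row } i\text{ is exposed}\}+\sum_{v\in I}|\zeta_v| .$$

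*Proof:* The case $I=\emptyset$ is trivial. If the row is exposed, we use $|Z_v|\le R+1+|\zeta_v|$ and $b_i\ge-1$.

Consider an outcome in which the row is not exposed. Then $U=\{(v,\hat Z_v)\mid v\in I\}$ is a pattern. It is not rare, since otherwise it would contain a minimal pattern that occurs. Regard $U$ as fixed. The event $d_U\le k\eta$ has probability greater than $\delta_k$. By Markov's inequality, the event $t_i>b_i+\eta$ has probability at most $\delta/\eta=\delta_k$. So there is a vector $z$ with $\sum_{v\in I}\alpha_vz_v\le b_i+\eta$ and $|z_v-\gamma|\le k\eta$ for all $(v,\gamma)\in U$. In the outcome under consideration, $|Z_v-z_v|\le(k+1)\eta$ for all $v\in I$. Hence
$$t_i\le b_i+\eta+k(k+1)\eta\le b_i+3k^2\eta .\qquad ∎$$

*Proof of Proposition 4.4:* Taking expectations,
$$Ew_i\le b_i+3k^2\eta+3k(k+1)\eta+k\eta\le b_i+10k^2\eta .$$
The set $\{y\mid a_i\cdot y\le b_i+10k^2\eta\text{ for all }i\}$ is a translate of $(1+10k^2\eta)Q$. Its dimension is at most $q$, because $Q$ is bounded. Proposition 2.2, applied to $Y-EY$, now gives
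$$h(Y)\le\log\operatorname{vol}Q+10k^2\eta q+2\eta q\le\log\operatorname{vol}Q+\epsilon q .\qquad ∎$$

## 7. Concluding remarks

For a sparse system, conditions on one inequality at a time determine the logarithm of the volume up to an arbitrarily small error per variable. One convex program computes it to that accuracy. The degree of the running time grows very quickly with $k$ and $1/\epsilon$, and we make no claim of practicality. It would be useful to have a bound of the form $f(k,\epsilon)$ times a fixed polynomial.

Any polynomial improvement of the error term would have a strong consequence. Suppose that the logarithm of the volume of a TVPI polytope could be computed in deterministic polynomial time to within $n^{1-\beta}$, for some fixed $\beta>0$. A product of $t$ copies of a TVPI polytope is again one, so the error for a single copy would drop to $n^{1-\beta}t^{-\beta}$. This would give a deterministic fully polynomial approximation scheme for the volume, and hence for counting linear extensions. We do not know whether such a scheme exists.

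Some restriction on the rows is needed in Theorem 4.1. If $P$ lies between the balls of radius 1 and 2, then a Gaussian with small constant variance is $\delta$-feasible and has entropy $-O(n)$, whereas $\log\operatorname{vol}P=-\Omega(n\log n)$. It remains open whether a different deterministic algorithm achieves a factor $(1+\epsilon)^n$ in polynomial time for dense systems with $m\gg n$.
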